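# A Short Proof of the Variance Formula for Asymmetric MinHash Estimation on Large Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minner paper [1] estimates the Jaccard similarity between a known set $X$ and a MinHashed set $Y$ by maximum likelihood. Its main theorem is a formula for the variance as the number $K$ of hash functions grows.

We give a short, elementary proof of this formula. It uses no Stirling approximation, no inverse moments and no general theorem on maximum likelihood. It covers every fixed similarity and ratio of set sizes, assuming that the universe is much larger than the sets and that $K\to\infty$ with $K=o(|Y|^2)$.

These growth conditions are absent from the original statement, but conditions of this kind are needed. We show that the formula gains a term in a smaller universe, and that it fails when $K/|Y|^2\to\infty$.

*Additional Key Words and Phrases:* minhash, Jaccard similarity, maximum likelihood, sketching

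## 1 INTRODUCTION

Large collections of sets are often stored as MinHash sketches [2]. One draws $K$ independent uniform permutations $h_1,\dots,h_K$ of the universe $[u]=\{0,\dots,u-1\}$ and represents a set $Y$ by the ranks $r_i=\min h_i(Y)$. The fraction of coordinates on which the sketches of $X$ and $Y$ agree estimates the Jaccard similarity $j=|X\cap Y|/|X\cup Y|$, with variance $j(1-j)/K$.

During a search the query $X$ is available in full, so sketching it wastes information. The Minner paper [1] introduces a maximum likelihood estimator (MLE) that uses all of $X$. With $n_x=|X|$ and $n_y=|Y|$, its main result [1, Proposition 2] gives the asymptotic variance as

$$\frac{j(1+j)^3\,n_y\,(n_y-jn_x)(n_x-jn_y)}{(n_x+n_y)\big((1+j)^2n_xn_y-j^2(n_x+n_y)^2\big)\,K}.\tag{1}$$

The derivation in [1] approximates binomial coefficients by entropies and differentiates the approximation twice. It then passes to exponentially distributed hash values and evaluates inverse moments of two mixed binomial distributions. This yields a Fisher information, which a cited theorem on MLEs turns into a variance.

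We work with the Venn diagram of $X$ and $Y$ instead. Give each element a weight proportional to plus or minus the reciprocal of the size of its region. The error of the MLE is then, to first order, proportional to the total weight of the elements that hash no later than the minimum of $Y$. In the variance of this total the cross terms cancel by symmetry, up to a negligible error, and the diagonal terms give (1).

### 1.1 Results

1. We prove (1) for the exact, integer-valued MLE of [1], when $K\to\infty$, $K=o(n_y^2)$ and $(u-|X\cup Y|)/n_y\to\infty$ (Proposition 2). Each nonempty region of the Venn diagram must have $\Omega(n_y)$ elements. This allows all fixed values of $j$ and $n_x/n_y$, including disjoint and nested sets.
2. The same proof gives the variance when $u-|X\cup Y|$ is only comparable to $n_y$. In that case (1) needs one more term.
3. We show that $K$ times the variance tends to zero when $K/n_y^2\to\infty$ (Proposition 3).

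By the last item, the statement of [1] is false if it is read with $X$ and $Y$ held fixed. The proof in [1] itself takes the sets to be large, treats the overlap as continuous, and drops the terms that involve $u$. Our hypotheses make these three approximations precise.

## 2 BACKGROUND AND RELATED WORK

The closest work is [1], from which we take the model, the estimator and the formula. We use none of its results, and we know of no other proof of (1).

### 2.1 Estimating set overlap

Li and Church [10] treat the overlap as the one free parameter of a $2\times2$ table with known margins. The sum of the reciprocals of the four cells, which appears in our formula (3), already governs the variance of the MLE for their different sketch. Likelihood estimators for two sketched sets are studied in [4, 6, 11].

Kang, Hood and Wong [9] view a hash function as drawing four types of elements without replacement, and we use the same picture. Their Theorem 3 gives exact variances for two linear estimators adapted from [1], rather than for the MLE.

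### 2.2 Statistical techniques

Locating an estimator by a sign change of its estimating equation is an old idea, used by Cramér [5] and Huber [8]. Our expansion of the log-likelihood follows the one used in empirical likelihood [12]. That an integer parameter can be estimated with exponentially small variance goes back to Hammersley [7]; see also [3]. Everything we need from these methods is proved below.

## 3 THE ESTIMATOR

Throughout, $X$ and $Y$ are nonempty, $n=n_y$ and $N=n_x+n_y$. The two sets cut the universe into four *regions*, to which we give signs:

| Region | $X\cap Y$ | $X\setminus Y$ | $Y\setminus X$ | $[u]\setminus(X\cup Y)$ |
|---|---|---|---|---|
| Size | $v$ | $a$ | $b$ | $w$ |
| Sign | $+1$ | $-1$ | $-1$ | $+1$ |

If the overlap changes from $v$ to $t$ while $n_x,n_y,u$ stay fixed, a region of size $z$ and sign $s$ gets size $z+s(t-v)$. We call an integer $t$ *feasible* if all four new sizes are nonnegative.

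For an element $x$, let $z_x$ and $s_x$ be the size and sign of its region. Its *weight* is

$$f(x)=s_x\,n/z_x.$$

Thus each nonempty region has total weight $n$ or $-n$, according to its sign.

### 3.1 Maximum Likelihood Estimator

The estimator knows $u$, $n_y$, the ranks $r_i$ and the sets $\mathcal X_i=h_i(X)$. If the overlap is $t$, then given $\mathcal X_i$, the set $\mathcal Y_i=h_i(Y)$ is uniform among the $n$-subsets of $[u]$ that meet $\mathcal X_i$ in $t$ points. The likelihood of a feasible $t$ is therefore

$$L(t)=\prod_{i=1}^K \Pr\nolimits_t[\min\mathcal Y_i=r_i\mid\mathcal X_i].$$

Think of $h_i$ as *reading* the universe in order of rank, and stopping after the first element of $Y$. Let $R_i=\{x:h_i(x)\le r_i\}$ be the set of elements read. For $x\in R_i$, let $k_{ix}$ count the elements of the region of $x$ that are read before $x$.

**Proposition 1.** *For feasible $t=v+n\theta$ we have $\log L(t)=K\ell(\theta)+c$, where $c$ does not depend on $t$ and*

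$$\ell(\theta)=\frac1K\sum_{i=1}^K\sum_{x\in R_i}\log\Big(1+\theta f(x)-\frac{k_{ix}}{z_x}\Big).\tag{2}$$

We take $\log y=-\infty$ for $y\le0$. Then $\ell$ is concave on the whole real line, and $\ell(0)$ is finite.

*Proof.* Reveal for each rank $0,\dots,r_i$ in turn whether it lies in $\mathcal Y_i$. This is sampling without replacement, separately inside and outside $\mathcal X_i$. Given the earlier outcomes, the rank of $x$ has its observed outcome with probability

$$\frac{z_x+s_x(t-v)-k_{ix}}{\text{number of unrevealed ranks on its side of }\mathcal X_i}.$$

The denominator does not depend on $t$. The numerator is $z_x$ times the argument of the logarithm in (2). $\square$

**Definition 1 (MLE, from [1]).** *Let $T_v$ be a feasible integer maximizing $L$, with ties broken arbitrarily. The similarity estimate is $T_j=T_v/(N-T_v)$.*

### 3.2 Analysis

All probabilities are now over the hash functions.

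**Proposition 2.** *Fix $\varepsilon>0$. Let $K\to\infty$ along a sequence of instances in which $K=o(n_y^2)$, $w\ge\varepsilon n_y$, and each of $v,a,b$ is either $0$ or at least $\varepsilon n_y$.*

*(i) If $v,a,b>0$, then the variance and the mean squared error of $T_j$ both equal*

$$(1+o(1))\,\frac{(1+j)^4\,n_y}{K\,(n_x+n_y)^2}\Big(\frac1v+\frac1a+\frac1b+\frac1w\Big)^{-1}.\tag{3}$$

*If also $w/n_y\to\infty$, this is $1+o(1)$ times (1).*

*(ii) If one of $v,a,b$ is $0$, then both are $O(K^{-3})$.*

Part (ii) covers disjoint and nested sets, which are the cases where (1) vanishes (by continuity if $X=Y$). For $n_x=n_y$, formula (1) is the classical variance multiplied by $(1+j)^3/(2+6j)$, as noted in [1].

*Proof.* Implied constants depend only on $\varepsilon$. Put

$$S_i=\sum_{x\in R_i}f(x),\qquad Q_i=\sum_{x\in R_i}f(x)^2,\qquad F_i=\sum_{x\in R_i}|f(x)|,\qquad I=\frac1n\sum_{x\in[u]}f(x)^2 .$$

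We have $|f|\le1/\varepsilon$ and $\sum_x|f(x)|\le4n$, so $I=O(1)$. In case (i),

$$I=n\Big(\frac1v+\frac1a+\frac1b+\frac1w\Big)\ge4 .$$

**Step 1: moments.** An element is read with probability $1/n$ if it is in $Y$, and $1/(n+1)$ otherwise. Hence $E[Q_i]=I+O(1/n)$.

Any $q$ distinct elements are all read with probability at most $q!/n^q$. Indeed, once their order is chosen, each in turn must come first in the set formed by itself, the later ones and $Y$. This has conditional probability at most $1/n$. Now expand $F_i^p$ as a sum over $p$-tuples of elements. Each pattern of coincidences with $q$ distinct entries contributes at most $\varepsilon^{q-p}(4n)^q\,q!/n^q$ to the expectation. So every fixed moment of $F_i$ is bounded. The same holds for $|S_i|\le F_i$ and $Q_i\le F_i/\varepsilon$.

In case (i), $f$ sums to zero on $Y$ and also on its complement, so $E[S_i]=0$. For $y\ne x$, the probability $\Pr[x,y\in R_i]$ is at most $2/n^2$ and depends only on which of $x,y$ lie in $Y$. In the sum $\sum_{y\ne x}f(y)\Pr[x,y\in R_i]$, the weights therefore cancel except for the missing $f(x)$, which leaves $O(|f(x)|/n^2)$. So the cross terms of $E[S_i^2]$ total $O(I/n)$, and

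$$E[S_i]=0,\qquad E[S_i^2]=E[Q_i]+O(1/n)=I+O(1/n).\tag{4}$$

**Step 2: the derivative of $\ell$ is nearly linear.** Let $S$, $Q$ and $D$ be the averages over $i$ of $S_i$, $Q_i$ and $F_i^2$. Put

$$\delta=K^{-1/3},\qquad \eta=\delta^2+1/n=o(K^{-1/2}).$$

Let $G$ be the event that all three averages are within $\delta$ of their means. A sum of $K$ independent centred variables with bounded moments has 18th moment $O(K^9)$, since a term of the expansion vanishes if some index occurs only once. By Markov's inequality, $G$ fails with probability $O(K^9/(K\delta)^{18})=O(K^{-3})$.

On $G$ we have $D=O(1)$. Each element counted by $k_{ix}$ adds $n/z_x$ to $F_i$, so

$$k_{ix}/z_x\le F_i/n\le\sqrt{KD}/n=o(1).$$

For $|\theta|\le\delta$, the expansion $1/(1+y)=1-y+O(y^2)$ gives

$$\frac{f(x)}{1+\theta f(x)-k_{ix}/z_x}=f(x)-\theta f(x)^2+O\big(\delta^2f(x)^2+|f(x)|F_i/n\big).$$

Summing as in (2), we find that on $G$, uniformly for $|\theta|\le\delta$,

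$$\ell'(\theta)=S-\theta Q+O(\delta^2Q+D/n)=S-\theta I+O(\eta).\tag{5}$$

This already settles (ii). If $v=0$, then $E[S]=-1$, so $\ell'(0)<0$ on $G$, and $v$ is the smallest feasible value. If $ab=0$, then $E[S]\ge n/(n+1)$, so $\ell'(0)>0$ on $G$, and $v$ is the largest feasible value. In both cases concavity gives $T_j=j$ on $G$. Off $G$ the error is at most $1$.

**Step 3: the variance in case (i).** Let $\hat\theta=(T_v-v)/n\in[-1,1]$. On $G$ we have $|S/I|\le\delta/4$. By (5), for a large enough constant $C$, the derivative $\ell'$ is positive at $S/I-C\eta$ and negative at $S/I+C\eta$. The feasible values of $\theta$ include all multiples of $1/n$ in $[-\varepsilon,\varepsilon]$, and $1/n\le\eta$. Concavity therefore gives

$$\hat\theta=S/I+O(\eta)\quad\text{on }G.$$

To pass to the similarity, put $\gamma=Nn/(N-v)^2=(1+j)^2n/N$. Then

$$\Delta:=\frac{T_j-j}{\gamma}=\hat\theta+\frac{n}{N-T_v}\,\hat\theta^2 .$$

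As $N-T_v\ge n$, we have $|\Delta|\le2$ always, and $\Delta=S/I+O(\eta)$ on $G$. The fourth moment of $\Delta-S/I$ is bounded, so Cauchy–Schwarz on the complement of $G$ gives

$$E\big[(\Delta-S/I)^2\big]=O(\eta^2+K^{-3/2})=o(1/K).$$

By (4), $S/I$ has mean $0$ and variance $(1+o(1))/(KI)$. Hence the variance and mean squared error of $T_j$ are both $(1+o(1))\gamma^2/(KI)$, which is (3).

If $w/n\to\infty$, then $1/w$ is negligible beside $1/v\ge1/n$. Substituting $v=\frac{jN}{1+j}$, $a=\frac{n_x-jn_y}{1+j}$ and $b=\frac{n_y-jn_x}{1+j}$ gives

$$\frac1v+\frac1a+\frac1b=\frac{n_xn_y-v^2}{vab}=\frac{(1+j)\big((1+j)^2n_xn_y-j^2N^2\big)}{jN(n_x-jn_y)(n_y-jn_x)},$$

which turns (3) into (1). $\square$

### 3.3 The Growth Conditions

The proof above is complete. This section only explains its hypotheses.

In the setting of Proposition 2(i), the sum $1/v+1/a+1/b$ has order $1/n$. So (3) is asymptotic to (1) exactly when $w/n\to\infty$.

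The condition on $K$ comes from the integrality of $T_v$. Its error has order $n/\sqrt K$, and once this is far below $1$ the estimator is usually exactly right. The standard Bhattacharyya bound makes this precise.

**Proposition 3.** *For every instance, with $\kappa=K/n_y^2$,*

$$K\,E[(T_j-j)^2]\le32\sum_{d\ge1}\kappa d^2e^{-\kappa d^2/2}.$$

*The right side tends to $0$ as $\kappa\to\infty$, and in particular when the sets are fixed and $K\to\infty$.*

*Proof.* Let $P_t$ be the law of $(\mathcal X_1,r_1)$ under a feasible overlap $t$, and let $\rho=\sum\sqrt{P_tP_v}$, summed over all outcomes. The law of $\mathcal X_1$ does not depend on $t$, so Markov's inequality gives

$$\Pr[T_v=t]\le E\Big[\sqrt{L(t)/L(v)}\Big]=\rho^K.$$

Under $P_t$, the event $r_1\in\mathcal X_1$ has probability $t/n$. Together with Cauchy–Schwarz, this gives

$$\frac{|t-v|}{n}\le\frac12\sum|P_t-P_v|\le\frac12\sqrt{(2-2\rho)(2+2\rho)}=\sqrt{1-\rho^2}.$$

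Thus $\Pr[T_v=t]\le e^{-\kappa(t-v)^2/2}$. Since $v,T_v\le N/2$, we have $|T_j-j|\le4|T_v-v|/n$. Summing over $t$ finishes the proof. $\square$

**Remark.** The quantity actually computed in [1] is the Fisher information, taken as the expected negative second derivative of the log-likelihood. Step 1 also gives this, with no condition on $K$. Suppose all regions have size at least $\varepsilon n$, and take a single hash function. Then

$$-\ell''(0)=\sum_{x\in R_1}\frac{n^2}{(z_x-k_{1x})^2}.$$

If $F_1\le n/2$, this is $Q_1+O(F_1^2/n)$. Otherwise both it and $Q_1$ are at most $4n^2\sum_{m\ge1}m^{-2}=O(F_1^3/n)$. So $E[-\ell''(0)]=I+O(1/n)$, and the information about $v$ is

$$\frac1{vb}+\frac1{na}+\frac1{nw}+O(n^{-3}).$$

The first two terms are those found in [1].

## 4 CONCLUSION

For large sets, in the range of Proposition 2(i), the asymmetric MLE behaves like an average of $K$ independent signed sums of weights. Each region of the Venn diagram contributes the reciprocal of its size to the variance of these sums. Formula (1) results when the outer region is so large that its contribution disappears.

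## 5 OPEN PROBLEMS

1. What is the variance when $K/n_y^2$ tends to a positive constant? We expect that of a rounded Gaussian.
2. How quickly may the smallest region shrink relative to $n_y$ before (3) fails?
3. Does a similar choice of weights give the variance of asymmetric MLEs for bottom-$k$ or $b$-bit sketches?
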